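\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LEX}{L_{{\sf EX},N}}
\newcommand{\LLD}{L_{{\sf LD},N}}
\newcommand{\eEX}{\epsilon_N^{\sf EX}}
\newcommand{\eLD}{\epsilon_N^{\sf LD}}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Price of Exchangeability in Team against Team Games, and a de Finetti Theorem under Limited Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much common randomness exchangeable policies require in games between two teams of $N$ decision makers. We first prove a de Finetti theorem for all $N$ coordinates. An exchangeable mixture of $K$ product laws, over any standard Borel space, is within $600(j+1)K^{1/(j+1)}/N$ in total variation of a mixture of laws in which all coordinates are i.i.d.\ except for $j$ randomly placed \emph{leaders}. The threshold on $K^{1/(j+1)}$ has the right order whenever $j+1\le N/2$. For static games with uniformly bounded exchangeable costs and a bounded number of actions, we deduce a staircase law. For each fixed non-integer $b>0$, the smallest Nash gap of exchangeable profiles with $b\log_2N$ common bits per team differs by $o(1)$ from the smallest gap with $\lfloor b\rfloor$ leaders. In a channel access game the gap jumps at every integer up to the number of channels. With $N$ channels this game has a deterministic Nash equilibrium, yet every exchangeable equilibrium needs $\log_2N!$ bits. Finally, for one mean-field game with Lipschitz costs and even $N$, we find the exact asymptotic trade-off: with $RN$ bits, $0\le R\le1$, the smallest gap of exchangeable profiles is $(\sqrt{1-R}+o(1))/\sqrt{2\pi N}$. In that game, exchangeable profiles with $o(N)$ bits cannot improve even the leading constant attained by symmetric independent policies.
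\end{abstract}

\section{Introduction.}

In a game among teams, each player is a group of decision makers (DMs) who share a cost but act on their own information. A team may deviate jointly, and it may correlate the policies of its DMs through common randomness. Without such randomness a Nash equilibrium (NE) can fail to exist \cite{AB07}, whereas with it existence holds under general conditions \cite{HY23,SSY22}. A randomized team policy is \emph{exchangeable} if its law is unchanged when the DMs are relabeled. It is \emph{symmetric} if the DMs draw their policies independently from one distribution, conditioned on the common randomness.

Sanjari, Saldi and Y\"uksel \cite{SSY22} show that exchangeable games among finite teams have an exchangeable NE, under compactness and continuity assumptions. Their argument averages a policy over all $N!$ relabelings of a team of size $N$. They point out that the resulting NE need not be symmetric, and that it may rely on common randomness which has to be supplied from outside. For mean-field costs they propose symmetric, independently randomized policies as approximate equilibria; see \cite{SSY23,BSSBY26} for related results on single teams. This leaves open the whole range between the two kinds of policies. Could a few common bits give an exchangeable profile that is much closer to equilibrium than any symmetric one? In this paper we determine what a given number of bits can achieve.

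The loss caused by identical policies is known from examples, such as the one in \cite{AM20}. Limited shared randomness has been studied in repeated games \cite{VG17} and in games where only some teammates share each source \cite{BHT26}. Sampling gives approximate equilibria with small support \cite{Alt94,LMM03}, but sampling pure team policies generally destroys exchangeability. The least entropy of a variable that makes given random variables conditionally independent is studied in the theory of exact common information \cite{KLE14,YT22}. There the target law is prescribed. Here we need to describe all exchangeable laws that fit within a budget.

Such a description is a finite de Finetti theorem. The usual versions approximate the marginal of a small fraction of the coordinates \cite{DF80,GJK24}, and so they do not control a general cost that depends on the whole team. Renner's quantum de Finetti theorem \cite{Ren07} introduced approximation by states that are i.i.d.\ except at a few positions, but it discards some subsystems and depends on the local dimension. The closest work is that of Han and Niles-Weed \cite{HNW24}, preceded by bounds of Roos for convolutions \cite{Roos10}. They compare all coordinates with an i.i.d.\ mixture when the coordinates have passed through a noisy channel, and their bound is small when the $\chi^2$ capacity of the channel is small. We assume no noise, and use only the size or the entropy of the common randomness.

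Two algebraic facts are also related. Minimal decompositions of a symmetric tensor are symmetric when the rank is less than the order \cite{ZHQ16}. A permutation group of small index contains all even permutations that fix a few points, as used by Yannakakis \cite{Yan91}. Our theorem is an analytic counterpart of the second fact, in a setting where the permutations need not act on the common randomness at all.

\subsection{Contributions.}

\begin{enumerate}
\item In Theorem \ref{thm:definetti}, we show that an exchangeable mixture of $K$ product laws is close in total variation to a mixture of laws with $j$ leaders and i.i.d.\ followers, provided that $(j+1)K^{1/(j+1)}\ll N$. The bound does not depend on the standard Borel policy space, and it has a version for entropy. In particular, an exchangeable policy whose common randomness has entropy $o(\log N)$ is asymptotically symmetric. Proposition \ref{prop:sharp} shows that the thresholds are sharp.

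\item In Theorem \ref{thm:games}, we deduce a lower bound on the Nash gap of exchangeable profiles in static or dynamic games with bounded costs. For static games with exchangeable costs and a bounded number of actions, we prove a matching upper bound. For fixed $j$, all budgets with $N^j\log N\ll K\ll N^{j+1}$ then give the same gap up to $o(1)$. In Theorem \ref{thm:channels}, we give an example in which the steps occur, and in which an exchangeable NE can require the entropy of a full random permutation.

\item In Theorem \ref{thm:meanfield}, we find the exact asymptotic trade-off between the rate of common randomness and the gap of exchangeable profiles, in a specific mean-field game with even team sizes. The policies that attain it are exactly exchangeable.
\end{enumerate}

\section{Problem formulation.}

Throughout, $[N]=\{1,\dots,N\}$, logarithms without a subscript are natural, and $\mathcal P(\cdot)$ is the set of Borel probability measures. We write $\|P-Q\|=\sup_B|P(B)-Q(B)|$ for total variation, $D(\cdot\|\cdot)$ for relative entropy, and $\chi^2(p\|\alpha)=\int(dp/d\alpha-1)^2d\alpha$. For a law $P$ on a product space, $\Sym(P)$ is its average over all permutations of the coordinates.

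\subsection{Games between two teams.}

There are two teams with $N$ DMs each. A DM of team $i\in\{1,2\}$ selects a policy from a standard Borel space $\Gamma^i$. The expected cost of team $i$ is a Borel function
\[
J^i:(\Gamma^1)^N\times(\Gamma^2)^N\to[0,1].
\]
After rescaling, this covers the static and dynamic models of \cite{SSY22} with bounded costs and equal team sizes. A randomized policy of team $i$ is an element $P^i$ of $L_N^i=\mathcal P((\Gamma^i)^N)$. We write $J^i(P^1,P^2)$ for the integral of $J^i$ under $P^1\otimes P^2$.

\begin{definition}[Nash gap]
The Nash gap of a profile is
\[
\gap(P^1,P^2)=\max_{i=1,2}\Big\{J^i(P^i,P^{-i})-\inf_{Q\in L_N^i}J^i(Q,P^{-i})\Big\}.
\]
The profile is an $\epsilon$-NE if its gap is at most $\epsilon$, and a NE if its gap is zero.
\end{definition}

Deviations are never restricted. The next assumption is imposed only where stated.

\begin{assumption}\label{as:static}
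\hfill
\begin{itemize}
\item[(i)] The game is static. The law of $\omega=(\omega_0,y^1_{1:N},y^2_{1:N})$ does not depend on the policies. Given $\omega$ and the policies, the DMs independently draw actions $u^i_k\sim\gamma^i_k(\cdot|y^i_k)$, where $\gamma(u|y)$ is jointly measurable in $(\gamma,y)$.
\item[(ii)] The action set of each team has at most $q<\infty$ elements.
\item[(iii)] $J^i$ is the expectation of a Borel cost $c^i(\omega_0,u^1_{1:N},u^2_{1:N})\in[0,1]$ that is invariant under permutations of the actions within each team.
\end{itemize}
\end{assumption}

\subsection{Policies with limited common randomness, and policies with leaders.}

We drop the team index when only one team is involved.

\begin{definition}[Seed]
A \emph{seed} for $P\in\mathcal P(\Gamma^N)$ is a finite or countable representation
\begin{equation}\label{eq:seed}
P=\sum_z w_z\,p_{z,1}\otimes\cdots\otimes p_{z,N},\qquad w_z>0,\quad p_{z,k}\in\mathcal P(\Gamma).
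\end{equation}
Its \emph{size} is the number of terms, and its \emph{entropy} is $\sum_zw_z\log(1/w_z)$. For $K\ge1$, the set $\LEX(K)$ consists of the exchangeable $P$ that have a seed of size at most $K$.
\end{definition}

Thus all DMs observe $z$, and each then uses unlimited private randomness. A budget of $B$ bits means $K=2^B$. Only the mixture $P$ must be exchangeable. Its terms may treat the DMs differently, and the list of terms need not be closed under permutations.

\begin{definition}[Leaders]
For $0\le j\le N$, the set $\LLD(j)$ consists of all mixtures, over $(\beta_1,\dots,\beta_j,\alpha)\in\mathcal P(\Gamma)^{j+1}$, of the laws
\begin{equation}\label{eq:leaders}
\Sym\big(\beta_1\otimes\cdots\otimes\beta_j\otimes\alpha^{\otimes(N-j)}\big).
\end{equation}
\end{definition}

Under \eqref{eq:leaders}, $j$ leaders are chosen at random and receive individual roles. The other DMs, the followers, act i.i.d. These sets increase with $j$. The set $\LLD(0)$ is the set $L_{{\sf CO,SYM},N}$ of symmetric policies in \cite{SSY22}, and $\LLD(N)$ is the set of all exchangeable policies.

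\subsection{Problems studied.}

Define
\[
\eEX(K)=\inf_{P^i\in\LEX^i(K)}\gap(P^1,P^2),\qquad
\eLD(j)=\inf_{P^i\in\LLD^i(j)}\gap(P^1,P^2).
\]
We consider three questions.
\begin{enumerate}[label=\roman*)]
\item \emph{Which exchangeable policies have a small seed?} See Theorem \ref{thm:definetti}.
\item \emph{How does $\eEX(K)$ behave when $K$ is polynomial in $N$, and how large a seed can an exchangeable NE require?} See Theorems \ref{thm:games} and \ref{thm:channels}.
\item \emph{How many bits does it take to improve on symmetric independent policies in a mean-field game?} See Theorem \ref{thm:meanfield}.
\end{enumerate}
None of the proofs uses an existence theorem from \cite{SSY22}.

\section{A de Finetti Theorem under Limited Common Randomness.}

\subsection{Approximation by policies with leaders.}

The law \eqref{eq:leaders} has a seed of size at most $N^j$, which lists the names of the leaders. Our main theorem says that, up to a small error, naming leaders is the only way in which a small seed can break symmetry. It is proved in Appendix \ref{app:definetti}.

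\begin{theorem}\label{thm:definetti}
Let $\Gamma$ be a standard Borel space, let $P\in\mathcal P(\Gamma^N)$ be exchangeable, and let $0\le j<N$.
\begin{itemize}
\item[(i)] Suppose that $P\ge w\,p_1\otimes\cdots\otimes p_N$ as measures, where $w>0$ and $p_k\in\mathcal P(\Gamma)$. Then there is $A\subset[N]$ with $|A|\le j$ such that the average $\alpha$ of $(p_k)_{k\notin A}$ satisfies
\[
\Big\|\Sym\Big(\bigotimes_{k=1}^Np_k\Big)-\Sym\Big(\bigotimes_{k\in A}p_k\otimes\alpha^{\otimes(N-|A|)}\Big)\Big\|\le\frac{600(j+1)\,w^{-1/(j+1)}}{N}.
\]
\item[(ii)] If $P\in\LEX(K)$, then some $Q\in\LLD(j)$ satisfies
\[
\|P-Q\|\le\delta_N(K,j):=\frac{600(j+1)\,K^{1/(j+1)}}{N}.
\]
\item[(iii)] Suppose that $P$ has a seed of entropy $H<\infty$, and let $\tau>1$. Then there is a convex combination $Q=\sum_{\ell=0}^N\pi_\ell Q_\ell$, with $Q_\ell\in\LLD(\ell)$, such that
\[
\sum_\ell\ell\,\pi_\ell\le\frac{H}{\log\tau},\qquad
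\|P-Q\|\le\frac{600\,\tau}{N}\Big(1+\frac H{\log\tau}\Big).
\]
\end{itemize}
\end{theorem}

When $H=o(N)$, take $\tau=N/(H+\log N)$ in (iii). The distance is then at most $600(1/\log N+1/\log\tau)=o(1)$, and the mean number of leaders is at most
\begin{equation}\label{eq:meanleaders}
\frac{H}{\log\big(N/(H+\log N)\big)}.
\end{equation}
For $H=b\log N$ this is $b+o(1)$. For $H=o(\log N)$ it tends to zero, so $\pi_0\to1$ and $P$ is within $o(1)$ of a symmetric policy.

The proof of (i) separates large and moderate likelihood ratios, with a cutoff of order $w^{-1/(j+1)}$. If large ratios remained significant after every removal of $j$ DMs, we could build a test function with mean at most $1$ under every exchangeable law and mean above $1/w$ under $\bigotimes_kp_k$. This contradicts the domination, and it identifies the leaders. An entropy inequality controls the moderate ratios. Together, these estimates show that the followers have small average $\chi^2$ divergence from $\alpha$. The method of \cite{HNW24} then replaces them by i.i.d.\ followers.

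\subsection{Sharpness.}

The next proposition is proved in Appendix \ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Let $1\le k\le N/2$, and let $U_k$ be the uniform law on the strings in $\{0,1\}^N$ with exactly $k$ ones. If $Q=\sum_\ell\pi_\ell Q_\ell$ is a convex combination with $Q_\ell\in\LLD(\ell)$, then
\[
\|U_k-Q\|\ge\frac12\sum_{\ell<k}\pi_\ell .
\]
\end{proposition}

The law $U_k$ has a seed of size $K=\binom Nk\le(eN/k)^k$. For $j=k-1$ we have $\delta_N(K,j)\le600e$, while the distance to $\LLD(j)$ is at least $1/2$. Hence the condition $(j+1)K^{1/(j+1)}=o(N)$ cannot be relaxed to $O(N)$.

The same seed has entropy $H\le k\log(eN/k)$, so \eqref{eq:meanleaders} is at most $(1+o(1))k$ whenever $k=o(N)$. By Markov's inequality, a mixture whose mean number of leaders is at most $(1-\eta)k$ stays at distance at least $\eta/2$. Thus the leading constant in \eqref{eq:meanleaders} is optimal.

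\section{Exchangeable Equilibria under Limited Common Randomness.}

\subsection{A staircase law for the Nash gap.}

We now compare the two gaps. The proof is in Appendix \ref{app:games}.

\begin{theorem}\label{thm:games}
Let $0\le j<N$.
\begin{itemize}
\item[(i)] In every game of Section 2.1, and for every $K\ge1$,
\[
\eEX(K)\ge\eLD(j)-3\delta_N(K,j).
\]
\item[(ii)] Under Assumption \ref{as:static}, for every integer $m\ge1$,
\[
\eEX(mN^j)\le\eLD(j)+3\sqrt{\frac{\log(4(N+1)^q)}{2m}}.
\]
\item[(iii)] Fix $j$ and $q$, and consider any sequence of games, indexed by $N$, that satisfy Assumption \ref{as:static}. If $K_N/(N^j\log N)\to\infty$ and $K_N/N^{j+1}\to0$, then
\[
\eEX(K_N)-\eLD(j)\to0.
\]
In particular, $\eEX(N^b)-\eLD(\lfloor b\rfloor)\to0$ for each fixed non-integer $b>0$.
\end{itemize}
\end{theorem}

For example, in the setting of (iii), a budget of $1.99\log_2N$ bits is asymptotically worth no more than $1.01\log_2N$ bits. No continuity of the costs is needed, because Theorem \ref{thm:definetti} holds in total variation. For (ii) we use the sampling method of \cite{Alt94,LMM03}. We sample whole laws of the form \eqref{eq:leaders}, which preserves exchangeability.

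\subsection{A channel access game.}

Each team has $d\le N$ channels. There are no observations, and a policy of a DM is a distribution on $\{0,1,\dots,d\}$. Action $0$ means silence, and any other action selects a channel. Let $g(u_{1:N})=1$ if every channel is selected by exactly one DM, and $g(u_{1:N})=0$ otherwise. A team wins if it alone succeeds, and ties are split:
\[
c^1=\tfrac12\big(1-g(u^1_{1:N})+g(u^2_{1:N})\big),\qquad c^2=1-c^1.
\]
Assigning one DM to each channel is a deterministic NE. For $d=N$, the task of each team is essentially the one used in \cite{AM20} to show that identical policies can be suboptimal. The following theorem is proved in Appendix \ref{app:channels}.

\begin{theorem}\label{thm:channels}
Consider the channel access game.
\begin{itemize}
\item[(i)] For fixed $d$ and fixed non-integer $b\in(0,d)$,
\[
\lim_{N\to\infty}\eEX(N^b)=\tfrac12\big(1-e^{-(d-\lfloor b\rfloor)}\big),
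\]
whereas $\eEX(N^d)=0$.
\item[(ii)] If $d=N$, then in every exchangeable NE, every seed of either team has size at least $N!$ and entropy at least $\log N!$.
\end{itemize}
\end{theorem}

Randomly relabeling the deterministic NE attains the bounds in (ii). So the exchangeable NE of \cite[Theorem 2]{SSY22} can require a full random permutation, even when the game has a NE that uses no randomness.

\subsection{The exact trade-off in a mean-field game.}

The preceding cost is sensitive to the action of a single DM. We next take a fixed Lipschitz cost of mean-field form. There are no observations, a policy of a DM is a distribution on the actions $\{-1,1\}$, and $\bar u^i=N^{-1}\sum_ku_k^i$. The costs are
\begin{equation}\label{eq:mfgame}
c^1=\tfrac12\big(1+|\bar u^1|-|\bar u^2|+\bar u^1\bar u^2\big),\qquad c^2=1-c^1.
\end{equation}
Independent fair signs form a symmetric NE of the infinite-population game. For even $N$, splitting each team into two equal halves gives a deterministic NE. The proof of the next theorem is in Appendix \ref{app:meanfield}.

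\begin{theorem}\label{thm:meanfield}
Consider the game \eqref{eq:mfgame}, and let $N\to\infty$ through even integers. If $K_N\ge1$ and $N^{-1}\log_2K_N\to R\in[0,1]$, then
\[
\sqrt N\,\eEX(K_N)\longrightarrow\sqrt{\frac{1-R}{2\pi}}.
\]
\end{theorem}

Independent fair signs attain the value at $R=0$. In this game, therefore, the error of the approximate equilibrium considered in \cite[Theorem 4]{SSY22} cannot be reduced by a constant factor by any exchangeable profile with $o(N)$ bits.

A natural way to approach the bound is to select a fraction $R$ of the DMs at random and balance their actions. For $0<R<1$, however, naming the selected set costs a further linear number of bits. We balance the selected DMs approximately, by a polynomial reweighting of fixed degree. The resulting laws lie in a space of polynomial dimension, so polynomially many sets reproduce the average over all sets exactly.

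\section{Conclusion.}

Exchangeability has a cost in common randomness, even in games with a deterministic NE. An exchangeable policy with a seed of entropy $o(N)$ is asymptotically a mixture of policies with leaders, and \eqref{eq:meanleaders} gives the optimal bound on their mean number. For static games with bounded exchangeable costs and boundedly many actions, this structure yields a staircase law for the Nash gap. For linear budgets we have determined the trade-off in one mean-field game only. The trade-off for general mean-field games, and the case of approximately exchangeable policies, are not treated here.

\section{Appendix.}

\subsection{Three lemmas.}

Let $\Phi(v)=v\log v-v+1\ge0$ for $v\ge0$, so that $D(p\|\alpha)=\int\Phi(dp/d\alpha)\,d\alpha$. By Taylor's formula,
\begin{equation}\label{eq:phi}
\frac{\Phi(v)}{(v-1)^2}=\int_0^1\frac{1-t}{1-t+tv}\,dt\quad\text{is decreasing in $v$ and equals $1$ at $v=0$.}
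\end{equation}
We write $(N)_m=N(N-1)\cdots(N-m+1)$. The first lemma finds the leaders.

\begin{lemma}\label{lem:leaders}
Under the hypotheses of Theorem \ref{thm:definetti}(i), put
\[
s=j+1,\qquad\tau=w^{-1/s},\qquad T=15\tau,\qquad\bar p=\frac1N\sum_kp_k,\qquad r_k=\frac{dp_k}{d\bar p},
\]
and let $f_k=r_k\mathbf 1_{\{r_k>T\}}$. Then there is $A\subset[N]$ with $|A|\le j$ such that
\begin{equation}\label{eq:tail}
\int\max_{k\notin A}f_k\,d\bar p\le\frac{sT}N.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a test function.} Let $h_1,\dots,h_N\ge0$ be Borel functions on $\Gamma$ with $h:=\sum_kh_k\le1$, and put $b_k=\int h_k\,dp_k$. We claim that
\begin{equation}\label{eq:test}
\sum_k\log\Big(1+\frac{Nb_k}{2e}\Big)-N\int h\,d\bar p\le\log\frac1w.
\end{equation}
For $1\le m\le N$ we have $(N)_m^{1/m}\ge(N!)^{1/N}\ge N/e$. Hence, for fixed $x\in\Gamma^N$ and a uniform permutation $\sigma$,
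\[
\E\prod_k\Big(1+\frac Neh_{\sigma(k)}(x_k)\Big)
\le\sum_{I\subset[N]}\frac{(N/e)^{|I|}}{(N)_{|I|}}\prod_{k\in I}h(x_k)\le\prod_k(1+h(x_k)).
\]
The first inequality enlarges a sum over injective maps $I\to[N]$ to a sum over all maps. It follows that
\[
F(x)=\prod_k\frac{1+Nh_k(x_k)/e}{1+h(x_k)}
\]
has average at most $1$ over the permutations of any $x$. Exchangeability gives $\int F\,dP\le1$, and domination gives $\int F\,d(\bigotimes_kp_k)\le1/w$.

The last integral factorizes. Let $a_k=\int(1+h)^{-1}dp_k\le1$. Since $1/(1+h)\ge e^{-h}$, Jensen's inequality gives $a_k\ge\exp(-\int h\,dp_k)$. Since $h\le1$, the $k$th factor is at least
\[
a_k+\frac{Nb_k}{2e}\ge a_k\Big(1+\frac{Nb_k}{2e}\Big).
\]
Taking logarithms and summing proves \eqref{eq:test}.

\emph{Step 2: choice of the functions $h_k$.} Suppose that \eqref{eq:tail} fails for every $A$ with $|A|\le j$. We increase the functions $h_k$ continuously in time, starting from zero, until $\sum_kb_k=sT/N$.

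At each time let $A=\{k:b_k=T/N\}$. Before the process stops, we have $|A|\le j$. Partition $\{\max_{k\notin A}f_k>0\}$ into Borel sets $B_k$, $k\notin A$, such that $f_k$ attains the maximum on $B_k$. Increase $h_k$ at rate $\mathbf 1_{B_k}$ for $k\notin A$, and keep $h_k$ fixed for $k\in A$. Recompute the partition whenever $A$ grows, which happens finitely often. The sum $\sum_kb_k$ grows at rate
\[
\sum_{k\notin A}p_k(B_k)=\int\max_{k\notin A}f_k\,d\bar p>\frac{sT}N.
\]
The process therefore stops before time $1$, and so $h\le1$. At that time
\[
0\le b_k\le\frac TN,\qquad\sum_kb_k=\frac{sT}N,\qquad h_k=0\ \text{ outside }\{r_k>T\}.
\]

\emph{Step 3: contradiction.} The support condition gives $N\int h\,d\bar p\le(N/T)\sum_kb_k=s$. Concavity gives
\[
\log\Big(1+\frac{Nb_k}{2e}\Big)\ge\frac{Nb_k}T\log\Big(1+\frac T{2e}\Big).
\]
As $15>2e^2$, the left side of \eqref{eq:test} is at least
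\[
s\log\Big(1+\frac T{2e}\Big)-s>s\log\tau=\log\frac1w,
\]
which contradicts \eqref{eq:test}.
\end{proof}

The second lemma will control moderate likelihood ratios. The estimate \eqref{eq:contraction} in its proof is a weak form of an entropy inequality of Bristiel and Caputo \cite[Theorem 1.1]{BC21}. We derive the form that we need.

\begin{lemma}\label{lem:entropy}
Let $n\ge3$, let $P\in\mathcal P(\Gamma^n)$ be exchangeable, and let $p_1,\dots,p_n\in\mathcal P(\Gamma)$ have average $\alpha$. Then
\[
\sum_{k=1}^nD(p_k\|\alpha)\le3D(p_1\otimes\cdots\otimes p_n\|P).
\]
\end{lemma}

\begin{proof}
For nonempty $I\subset[n]$, let $\bar p_I$ be the average of $(p_k)_{k\in I}$, and put $V(I)=|I|^{-1}\sum_{k\in I}D(p_k\|\bar p_I)<\infty$. Let $V_m$ be the average of $V(I)$ over the sets of size $m$. Every $\nu\in\mathcal P(\Gamma)$ satisfies the identity
\begin{equation}\label{eq:compensation}
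\frac1{|I|}\sum_{k\in I}D(p_k\|\nu)=V(I)+D(\bar p_I\|\nu).
\end{equation}

Let $\nu_t(\cdot|x_{1:t-1})$ be the conditional law of coordinate $t$ under $P$. Take a uniform permutation $\sigma$ and, given $\sigma$, independent $X_t\sim p_{\sigma(t)}$. By exchangeability and the chain rule,
\[
D\Big(\bigotimes_kp_k\Big\|P\Big)=\sum_{t=1}^n\E\,D\big(p_{\sigma(t)}\big\|\nu_t(\cdot|X_{1:t-1})\big).
\]
Given $\sigma(1),\dots,\sigma(t-1)$ and $X_{1:t-1}$, the index $\sigma(t)$ is uniform on the unused indices. By \eqref{eq:compensation}, the $t$th term is at least $V_{n-t+1}$. Hence
\begin{equation}\label{eq:chain}
D\Big(\bigotimes_kp_k\Big\|P\Big)\ge\sum_{m=1}^nV_m.
\end{equation}

Now let $|I|=m\ge3$, $k\in I$, and $v=dp_k/d\bar p_I\in[0,m]$. The density of $\bar p_{I\setminus\{k\}}$ with respect to $\bar p_I$ is $(m-v)/(m-1)$. By \eqref{eq:phi},
\[
\Phi\Big(\frac{m-v}{m-1}\Big)\le\frac{(v-1)^2}{(m-1)^2}\le\frac{\Phi(v)}{\Phi(m)}.
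\]
Also $\Phi(m)\ge(m-1)/2$, because $\Phi$ is convex, $\Phi(1)=0$ and $\Phi(3)>1$. Apply \eqref{eq:compensation} to $I\setminus\{k\}$ with $\nu=\bar p_I$, and average over $k$ and $I$. This gives
\begin{equation}\label{eq:contraction}
V_m\le V_{m-1}+\frac2{m-1}V_m.
\end{equation}
Iterating, we obtain $V_m\ge\frac{(m-1)(m-2)}{(n-1)(n-2)}V_n$ for $3\le m\le n$. The sum in \eqref{eq:chain} is therefore at least $nV_n/3$, as required.
\end{proof}

The third lemma is a variant of \cite[Theorem 1.2]{HNW24}; see also \cite{Roos10}. Its proof follows their approach through elementary symmetric polynomials, and is included for completeness.

\begin{lemma}\label{lem:permutation}
Let $p_1,\dots,p_n\in\mathcal P(\Gamma)$ have average $\alpha$, and let $\kappa=n^{-1}\sum_k\chi^2(p_k\|\alpha)$. Then
\[
\|\Sym(p_1\otimes\cdots\otimes p_n)-\alpha^{\otimes n}\|\le4\kappa.
\]
\end{lemma}

\begin{proof}
We may assume $\kappa<1/4$. The bounded functions $\phi_k=dp_k/d\alpha-1$ have mean zero under $\alpha$, and they sum to zero. For a uniform permutation $\sigma$, let $\Psi_\ell(x_{1:\ell})=\E\prod_{t\le\ell}\phi_{\sigma(t)}(x_t)$. The density of $\Sym(\bigotimes_kp_k)$ with respect to $\alpha^{\otimes n}$ is $\sum_{I\subset[n]}\Psi_{|I|}(x_I)$. The summands are orthogonal, $\Psi_0=1$ and $\Psi_1=0$. Thus
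\begin{equation}\label{eq:chi}
\chi^2\Big(\Sym\Big(\bigotimes_kp_k\Big)\Big\|\alpha^{\otimes n}\Big)=\sum_{\ell=2}^n\binom n\ell\|\Psi_\ell\|_2^2.
\end{equation}

Let $(\xi_k)$ be a centered, circularly symmetric complex Gaussian vector with $\E\xi_k\overline{\xi_l}=\int\phi_k\phi_l\,d\alpha$. Then $\sum_k\xi_k=0$ almost surely. Put $W=\sum_k|\xi_k|^2$ and $E_\ell=\sum_{|I|=\ell}\prod_{k\in I}\xi_k$. Expanding the square and applying Wick's formula gives
\[
\|\Psi_\ell\|_2^2=\frac{\ell!}{(n)_\ell^2}\sum_{|I|=|I'|=\ell}\operatorname{per}\Big(\int\phi_k\phi_l\,d\alpha\Big)_{k\in I,\,l\in I'}
=\frac{\E|E_\ell|^2}{\ell!\binom n\ell^2},
\]
where $\operatorname{per}$ is the permanent. For $t\in\mathbb C$,
\[
\prod_k|1+t\xi_k|^2\le\exp\Big(\sum_k\big(2\operatorname{Re}(t\xi_k)+|t\xi_k|^2\big)\Big)=e^{|t|^2W}.
\]
Cauchy's estimate on the circle $|t|^2=\ell/W$ yields $|E_\ell|^2\le(eW/\ell)^\ell$, which also holds if $W=0$. Since $\E|\xi_k|^{2\ell}=\ell!\,\chi^2(p_k\|\alpha)^\ell$, Minkowski's inequality gives $\E W^\ell\le\ell!\,(n\kappa)^\ell$. Hence the $\ell$th term of \eqref{eq:chi} is at most $(en\kappa/\ell)^\ell/\binom n\ell\le(e\kappa)^\ell$. As $e\kappa<3/4$, the sum is at most $4(e\kappa)^2$. Total variation is at most half the square root of the $\chi^2$ divergence, so it is at most $e\kappa$.
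\end{proof}

\subsection{Proof of Theorem \ref{thm:definetti}.}\label{app:definetti}

\emph{Part (i).} Use the notation of Lemma \ref{lem:leaders}, and note that $\tau\ge1$. If $600s\tau\ge N$, the claim holds with $A=\emptyset$. Otherwise take $A$ from that lemma, and put $n=N-|A|$. Then $n>599N/600$ and $n\ge3$. Below, sums and maxima over $k$ range over $k\notin A$.

The marginal of $P$ on the coordinates outside $A$ is exchangeable, and it dominates $w\bigotimes_kp_k$. Lemma \ref{lem:entropy} therefore gives
\begin{equation}\label{eq:KL}
\sum_kD(p_k\|\alpha)\le3\log(1/w)=3s\log\tau.
\end{equation}
Let $a=d\alpha/d\bar p=n^{-1}\sum_kr_k$, and let $v_k=r_k/a$ on $\{a>0\}$. We bound
\[
\kappa=\frac1n\sum_k\int(v_k-1)^2d\alpha
\]
by splitting the integral along $B=\{a>0,\ \max_kv_k>2T\}$.

Outside $B$, \eqref{eq:phi} and the bound $\Phi(2T)\ge2T(\log(2T)-1)$ give
\[
(v_k-1)^2\le\frac{(2T-1)^2}{\Phi(2T)}\Phi(v_k)\le\frac{30\tau}{2+\log\tau}\Phi(v_k).
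\]
By \eqref{eq:KL}, this region contributes at most $90s\tau/n$ to $\kappa$.

On $B$, the identity $n^{-1}\sum_kv_k=1$ gives
\[
\frac an\sum_k(v_k-1)^2\le a\max_kv_k=\max_kr_k\le\max_kf_k+T\mathbf 1_{\{a<1/2\}}.
\]
For the last inequality, either $\max_kr_k>T$, in which case it equals $\max_kf_k$, or $2Ta<\max_kr_k\le T$. Since $na+\sum_{l\in A}r_l=N$, we have $\sum_{l\in A}r_l>N/2$ on $\{a<1/2\}$. By Markov's inequality, $\bar p(a<1/2)\le2|A|/N$. Together with \eqref{eq:tail}, this shows that $B$ contributes at most $3sT/N=45s\tau/N$.

Thus $\kappa\le136s\tau/N$. By Lemma \ref{lem:permutation}, symmetrizing $\bigotimes_{k\notin A}p_k$ gives a law within $600s\tau/N$ of $\alpha^{\otimes n}$. Adjoining the independent coordinates in $A$, and then symmetrizing all $N$ coordinates, does not increase total variation. This proves (i).

\emph{Part (ii).} Apply (i) to each term of \eqref{eq:seed}, and let $Q^{(z)}\in\LLD(j)$ be the resulting law. Since $P=\Sym(P)=\sum_zw_z\Sym(\bigotimes_{k=1}^Np_{z,k})$, the mixture $Q=\sum_zw_zQ^{(z)}$ satisfies
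\[
\|P-Q\|\le\frac{600s}N\sum_zw_z^{1-1/s}\le\frac{600s}NK^{1/s},
\]
where the last step uses concavity.

\emph{Part (iii).} Now let $\tau>1$ be as in (iii), and put $j_z=\lfloor\log(1/w_z)/\log\tau\rfloor$. Then $w_z^{-1/(j_z+1)}\le\tau$. If $j_z<N$, part (i) replaces the symmetrized $z$th term by a law with $j_z$ leaders, with error at most $600(j_z+1)\tau/N$. If $j_z\ge N$, keep the symmetrized term, which belongs to $\LLD(N)$. Both bounds follow from $\sum_zw_zj_z\le H/\log\tau$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}.}\label{app:sharp}

It suffices to show that each law in $\LLD(k-1)$ gives probability at most $1/2$ to the strings with $k$ ones. Condition on the mixing variable, and on the positions and values of the leaders. The $n=N-k+1$ followers must then produce a prescribed number $m$ of ones, where $1\le m\le k\le n-1$. The binomial probabilities $b_0,\dots,b_n$ satisfy
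\[
b_{m-1}b_{m+1}=\frac{m(n-m)}{(m+1)(n-m+1)}\,b_m^2\ge\frac{b_m^2}4.
\]
Hence $b_{m-1}+b_{m+1}\ge b_m$, and so $b_m\le1/2$. \qed

\subsection{Proof of Theorem \ref{thm:games}.}\label{app:games}

We use the following observation twice. Suppose that, for each $i$, replacing $P^i$ by $\hat P^i$ changes both expected costs by at most $\delta$, whatever the policy of the other team. Then the costs of the two profiles differ by at most $2\delta$, and their best-response values differ by at most $\delta$. Therefore
\begin{equation}\label{eq:stability}
\gap(\hat P^1,\hat P^2)\le\gap(P^1,P^2)+3\delta.
\end{equation}

\emph{Part (i).} Apply Theorem \ref{thm:definetti}(ii) to each team. Since the costs lie in $[0,1]$, \eqref{eq:stability} holds with $\delta=\delta_N(K,j)$. Now take the infimum over $(P^1,P^2)$.

\emph{Part (ii).} Let $P^i=\int Q^i_\theta\,\eta^i(d\theta)$, where each $Q^i_\theta$ has the form \eqref{eq:leaders}. Draw $\theta_1,\dots,\theta_m$ independently from $\eta^2$, and put $\hat P^2=m^{-1}\sum_tQ^2_{\theta_t}$. Then $\hat P^2\in\LEX^2(mN^j)$.

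Let $G^l_\theta(\omega,u^1_{1:N})\in[0,1]$ be the expected cost of team $l$, given $\omega$ and the actions of team 1, when team 2 uses $Q^2_\theta$. Define
\[
\Delta=\E_\omega\max_{l,\,u^1_{1:N}}\Big|\frac1m\sum_tG^l_{\theta_t}(\omega,u^1_{1:N})-\int G^l_\theta(\omega,u^1_{1:N})\,\eta^2(d\theta)\Big|.
\]
The function $G^l_\theta$ depends on $u^1_{1:N}$ only through its histogram. For fixed $\omega$, the maximum thus involves at most $2(N+1)^q$ centered averages of $m$ independent variables with values in $[0,1]$. Hoeffding's bound for the expected maximum and Fubini's theorem give
\[
\E\Delta\le\delta:=\sqrt{\frac{\log(4(N+1)^q)}{2m}}.
\]
Fix a sample with $\Delta\le\delta$. Given $\omega$, the actions of the two teams are independent. Hence replacing $P^2$ by $\hat P^2$ changes both costs by at most $\delta$, for every policy of team 1. Construct $\hat P^1$ in the same way, apply \eqref{eq:stability}, and take the infimum over $(P^1,P^2)$.

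\emph{Part (iii).} Use (i), and use (ii) with $m=\lfloor K_N/N^j\rfloor$. Both error terms tend to zero. \qed

\subsection{Proof of Theorem \ref{thm:channels}.}\label{app:channels}

Each team can deviate to a policy that always succeeds. The gap of a profile is therefore half the larger of the two failure probabilities.

\emph{Part (i).} Let $j=\lfloor b\rfloor<d$ and $n=N-j$. In a policy with $j$ leaders, condition on the mixing variable and on the actions of the leaders. If two leaders select the same channel, the team fails. Otherwise the set $C$ of unoccupied channels has some size $m$ with $d-j\le m\le d$. If the followers have action probabilities $a_0,\dots,a_d$, the probability of success is
\[
(n)_m\,a_0^{\,n-m}\prod_{c\in C}a_c\le\frac{(n)_m}{n^m}\Big(1-\frac mn\Big)^{n-m}.
\]
This is the weighted arithmetic-geometric mean inequality. Equality holds when $a_c=1/n$ for $c\in C$ and $a_0=1-m/n$. The right side tends to $e^{-m}$, and placing the leaders on distinct channels gives $m=d-j$. Thus $\eLD(j)\to\frac12(1-e^{-(d-j)})$, and Theorem \ref{thm:games}(iii) gives the stated limit. Choosing $d$ distinct DMs at random, one for each channel, gives an exchangeable NE with seeds of size $(N)_d\le N^d$.

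\emph{Part (ii).} In a NE, the actions of each team almost surely form a permutation of $[N]$. By exchangeability, this permutation is uniform. Given a seed value $z$, the actions are independent and almost surely distinct. Their supports are then $N$ disjoint nonempty subsets of $[N]$, so each is a single point. Hence $z$ determines the permutation, and $w_z\le1/N!$ for every $z$. Both bounds follow. \qed

\subsection{Proof of Theorem \ref{thm:meanfield}.}\label{app:meanfield}

We first bound the variance that a single seed value can remove.

\begin{lemma}\label{lem:variance}
Let $P$ be an exchangeable law on $\{-1,1\}^N$ with $P\ge w\bigotimes_kp_k$, where $w>0$ and $p_k$ has mean $a_k$. Then
\[
\sum_ka_k^2\le\log_2\frac{N+1}w+\Big|\sum_ka_k\Big|.
\]
\end{lemma}

\begin{proof}
The claim is immediate if all $a_k=1$, so assume otherwise. Relabel so that $\theta_k=(1+a_k)/2$ is nonincreasing, and put $\theta_0=1$. Let $m$ be the largest index in $\{0,\dots,N\}$ with $\theta_m\ge m/(N+1)$, and let
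\[
\lambda=\min\Big\{\theta_m,\frac{m+1}{N+1}\Big\}\in(0,1).
\]
Then $\theta_k\ge\lambda$ for $k\le m$, and $\theta_k\le\lambda$ for $k>m$. Since $m\le(N+1)\lambda\le m+1$, the integer $m$ is a mode of the binomial law with parameters $(N,\lambda)$. Its probability under that law is thus at least $1/(N+1)$. Apply the domination to the string whose first $m$ entries are $1$ and whose other entries are $-1$. By exchangeability,
\[
w\prod_{k\le m}\theta_k\prod_{k>m}(1-\theta_k)\le\binom Nm^{-1}\le(N+1)\lambda^m(1-\lambda)^{N-m}.
\]
With $t=2\lambda-1$, this reads
\begin{equation}\label{eq:psi}
\sum_k\psi(a_k)\le\log_2\frac{N+1}w,\qquad\psi(a)=\log_2\max\Big\{\frac{1+a}{1+t},\frac{1-a}{1-t}\Big\}.
\end{equation}
Changing the signs of $t$ and of all $a_k$ if necessary, assume $t\ge0$. Put $\beta=\log_2(1+t)\in[t,1]$. The function $\psi(a)-a^2+\beta a$ is concave on $[-1,t]$ and on $[t,1]$. Its values at $-1$, $t$ and $1$ are $-\log_2(1-t^2)$, $t(\beta-t)$ and $0$. It is therefore nonnegative on $[-1,1]$. Summing over the points $a_k$ and using \eqref{eq:psi} completes the proof.
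\end{proof}

For even $N$, a deterministic policy with mean action zero is a best response to every opposing policy. Writing $\mu=\E\bar u^1\,\E\bar u^2$, we get
\begin{equation}\label{eq:mfgap}
\gap(P^1,P^2)=\tfrac12\max\big\{\E|\bar u^1|+\mu,\ \E|\bar u^2|-\mu\big\}\ge\tfrac14\big(\E|\bar u^1|+\E|\bar u^2|\big).
\end{equation}
Below, $S=\sum_ku_k$ is the total action of one team, and $\zeta$ is a standard normal variable.

\emph{Step 1: the lower bound.} We may assume $R<1$. A policy in $\LEX(K_N)$ induces an exchangeable law of actions with a seed of size at most $K_N$. The seed values with $w_z<1/(NK_N)$ have total probability at most $1/N$. Fix any other value $z$, and let $\mu_z$ and $v_z$ be the conditional mean and variance of $S$.

If $|\mu_z|\ge\sqrt N$, then $\E[\,|S|\mid z\,]\ge\sqrt N$. Otherwise Lemma \ref{lem:variance} gives
\[
v_z\ge N-\log_2\big(N(N+1)K_N\big)-\sqrt N=(1-R-o(1))N.
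\]
Along any sequence of such seed values, the summands of $S$ are independent and bounded, and $v_z\to\infty$. By Lindeberg's theorem, $(S-\mu_z)/\sqrt{v_z}$ converges in law to $\zeta$. The convergence also holds in the $1$-Wasserstein distance, because the second moments are bounded. Moreover, $\E|\mu_z+\sqrt{v_z}\,\zeta|\ge\sqrt{2v_z/\pi}$. So in both cases, uniformly over the policy and over these values $z$,
\[
\E[\,|S|\mid z\,]\ge\Big(\sqrt{2(1-R)/\pi}-o(1)\Big)\sqrt N.
\]
Averaging over $z$ and using \eqref{eq:mfgap} gives $\liminf\sqrt N\,\eEX(K_N)\ge\sqrt{(1-R)/(2\pi)}$.

\emph{Step 2: the upper bound.} We identify each action with the policy that plays it surely. If $R=0$, independent fair signs attain the bound. Suppose that $R>0$, and fix $\rho\in(0,R)$ and $\eta>0$.

There is a nonnegative even polynomial $\varphi$ such that
\[
\E\varphi(\zeta)=1,\qquad\E\big[|\zeta|\varphi(\zeta)\big]<\eta.
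\]
Indeed, polynomials are dense in $L^2((1+|x|)e^{-x^2/2}dx)$, since this measure has finite exponential moments. Approximate the indicator of $[-\eta/2,\eta/2]$ in this space by an even polynomial, square it, and normalize. Let $\ell$ be the degree of $\varphi$, which does not depend on $N$.

Let $n=\lfloor\rho N\rfloor$. For $I\subset[N]$ with $|I|=n$, put $S_I=\sum_{k\in I}u_k$ and
\[
P_I(u)=\frac{2^{-N}}{Z_n}\,\varphi\big(S_I/\sqrt n\big),\qquad u\in\{-1,1\}^N,
\]
where the normalizing constant $Z_n$ does not depend on $I$. The central limit theorem, with convergence of moments, gives $Z_n\to1$ and $\E_{P_I}|S_I|\le\eta\sqrt n$ for large $N$. Under $P_I$, the actions outside $I$ are independent fair signs. Hence
\begin{equation}\label{eq:upper}
\E_{P_I}|S|\le\Big(\eta+\sqrt{2(1-\rho)/\pi}+o(1)\Big)\sqrt N.
\end{equation}
Let $P$ be the average of $P_I$ over all sets $I$ of size $n$. It is exchangeable, satisfies the bound \eqref{eq:upper}, and has $\E_PS=0$.

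Each $P_I$ is a polynomial of degree at most $\ell$ on $\{-1,1\}^N$. These polynomials form a vector space of dimension at most $(N+1)^\ell$. By Carath\'eodory's theorem, $P$ is a convex combination of at most $(N+1)^\ell+1$ of the laws $P_I$. Each $P_I$ has a seed of size at most $2^n$, which specifies the actions in $I$. Thus, for large $N$, $P$ has a seed of size at most
\[
\big((N+1)^\ell+1\big)2^{\rho N}\le K_N.
\]
If both teams use $P$, then $\mu=0$ and the gap in \eqref{eq:mfgap} is $\E_P|S|/(2N)$. Letting $N\to\infty$, and then $\eta\downarrow0$ and $\rho\uparrow R$, gives $\limsup\sqrt N\,\eEX(K_N)\le\sqrt{(1-R)/(2\pi)}$. \qed

\end{document}
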